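# Recovering Almost Every Compactly Supported Function from Three Unknown Nonresonant Shifts of an Unknown Bandlimited Grating

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that phaseless imaging with a bandlimited periodic grating can calibrate itself. Take any trigonometric polynomial mask whose frequency differences generate $\mathbb Z^n$, and shift it to three nonresonant positions. For almost every function supported in one period, the three diffraction patterns at integer frequencies determine the function, the mask, the positions and the exposure strengths, up to trivial ambiguities. Within an explicit nondegenerate class of instruments, the function is still determined under unknown blur or partial coherence. When the positions are random with an unknown density, photon-pair correlations determine it. For $n\le2$ and almost all positions, given the mask's frequency support and a priori bounds, we obtain a Hölder stable reconstruction from finitely many noisy samples. This requires a condition on the function that holds almost surely after a small random perturbation. Two exposures cannot be calibrated from finitely many samples.**

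***Index Terms*—phase retrieval, spectrogram inversion, blind ptychography, unknown positions, partial coherence, self-calibration.**

## I. Introduction

In ptychography the mask and its positions are rarely known exactly, and they are routinely fitted together with the sample [3]–[5]. We ask whether the data determine all of these unknowns. Let $f\in L^2(\mathbb R^n)$ be supported in $[-\pi,\pi]^n$, let $m$ be a trigonometric polynomial, and consider

$$Y_{\omega,\ell}:=h_\ell\left|\frac1{(2\pi)^n}\int f(x)\,m(x-t_\ell)\,e^{-i\omega\cdot x}dx\right|^2,\qquad \omega\in\mathbb Z^n,\quad \ell=1,2,3. \tag{1}$$

Here $t_\ell$ is the position and $h_\ell>0$ the strength of the $\ell$-th exposure.

Perlmutter, Sissouno, Viswanathan and Iwen [1] set the goal of provable imaging from a few shifts of a periodic grating. They treat $n=1$, with a known mask and known equispaced shifts whose number grows with the degree of the mask. We prove that three shifts suffice for almost every $f$, whatever the degree and dimension, even when $m$, $t_\ell$ and $h_\ell$ are all unknown.

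### A. Notation

We identify $f$ with its periodic extension, write $\widehat f$ for its sequence of Fourier coefficients, and set $\|f\|_2:=\|\widehat f\|_{\ell^2}$. Let $\Omega_d:=[-d,d]^n\cap\mathbb Z^n$, let $P_d$ be the projection onto these frequencies, and let $(S_\omega F)_k:=F_{k+\omega}$.

With $z^q:=e^{iq\cdot x}$, trigonometric polynomials are Laurent polynomials. They form a unique factorization domain whose units are the monomials. We order $\mathbb Z^n$ lexicographically. The *order* of $a\ne0$ is its least frequency, and its *leading coefficient* is the coefficient there. We call $a$ *monic* if these are $0$ and $1$. The convex hull $N(a)$ of its frequencies satisfies $N(ab)=N(a)+N(b)$, so

$$N(ab)\subseteq N(a)\quad\Longrightarrow\quad b\text{ is constant}. \tag{2}$$

A *polynomial in a sequence* $F$ is a polynomial in finitely many of the $F_k$ and $\overline{F_k}$. A statement holds for *almost every* $f$ if it holds whenever $\widehat f$ avoids the zeros of a countable family of nonzero polynomials. The exceptional set is null for every law under which finite sets of Fourier coefficients have a joint density. It is also meagre among the smooth functions supported in a given closed ball, since any finitely many Fourier coefficients of such a function can be prescribed.

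### B. Main Results

The following *trivial ambiguities* do not change (1):

- replacing $(f,m,h_\ell)$ by $(cz^kf,\ c'z^{-k}m,\ h_\ell/|cc'|^2)$;
- replacing $(f,m,t_\ell)$ by $(f(\cdot-\tau),\ m(\cdot-\tau'),\ t_\ell+\tau-\tau')$;
- replacing $(f,m,t_\ell)$ by $(\overline{f(-\cdot)},\ \overline{m(-\cdot)},\ -t_\ell)$.

Positions are taken modulo $2\pi\mathbb Z^n$. We call them *nonresonant* if $q\cdot(t_i-t_j)\notin2\pi\mathbb Z$ for all $i\neq j$ and all nonzero $q\in\mathbb Z^n$.

**Theorem 1.** *Let $m$ be a trigonometric polynomial whose frequency differences generate $\mathbb Z^n$, let $t_1,t_2,t_3$ be nonresonant, and let $h_1,h_2,h_3>0$. The following holds for almost every $f$. Suppose that $g\in L^2$, a trigonometric polynomial $m'$ of any degree, any positions $t'_\ell$ and any strengths $h'_\ell>0$ give the same measurements (1). Then $(g,m',t',h')$ equals $(f,m,t,h)$ up to trivial ambiguities.*

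**Remark 1.** None of the hypotheses can simply be dropped. If the frequency differences generate a proper subgroup, each coset of $\widehat f$ can be given its own phase. If some $q$ resonates with all three pairs of positions, a factor $2+e^{iq\cdot(x-t_1)}$ can be moved from the sample to the mask. Finally, functions whose spectrum has two widely separated parts are ambiguous even for known $m$ and $t_\ell$.

Theorem 1 follows from a result that also covers blur and partial coherence. An *instrument* is a triple $H=(H_1,H_2,H_3)$ of finitely supported Hermitian matrices, indexed by $\{q\in\mathbb Z^n:q\ge0\}$, with $h_\ell:=H_\ell(0,0)\neq0$. Its measurements and its monic *effective masks* are

$$Y^H_{\omega,\ell}(F):=\sum_{q,q'}H_\ell(q,q')F_{\omega-q}\overline{F_{\omega-q'}},\qquad a_\ell:=\frac1{h_\ell}\sum_qH_\ell(q,0)z^q. \tag{3}$$

For example, if $m$ is monic and its position during exposure $\ell$ is spread according to a positive measure $\nu_\ell$, then

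$$H_\ell(q,q')=\widehat m(q)\overline{\widehat m(q')}\int e^{-i(q-q')\cdot t}d\nu_\ell(t). \tag{4}$$

Taking $\nu_\ell=h_\ell\delta_{t_\ell}$ gives (1), with $a_\ell=m(\cdot-t_\ell)$. We call $H$ *admissible* if $h_1=1$ and:

- **(A1)** $a_1,a_2,a_3$ have no common nonunit factor.
- **(A2)** Their frequencies generate $\mathbb Z^n$.
- **(A3)** $a_1-a_3$ and $a_2-a_3$ are nonzero and have the same order, and the ratio of their leading coefficients is not real.

The measurements (3) are unchanged by the *rescalings* $(H,F)\mapsto(|c|^{-2}H,cF)$. They are also unchanged by the compact group of *symmetries* generated by conjugating both $H$ and $F$, and by the maps

$$H_\ell(q,q')\mapsto\chi(q-q')H_\ell(q,q'),\qquad F_k\mapsto\chi(k)F_k,$$

where $\chi$ is a unitary character of $\mathbb Z^n$. On $f$, these act by conjugate reflection and translation.

**Theorem 2.** *Let $H$ be admissible. The following holds for almost every $f$. Suppose that $Y^{H'}(\widehat g)=Y^H(\widehat f)$ for an instrument $H'$ and some $g\in L^2$. Then, after a rescaling and a symmetry of $(H',\widehat g)$, there is a monic trigonometric polynomial $u$ with*

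$$f=ug,\qquad a'_\ell=ua_\ell,\qquad h'_\ell=h_\ell.$$

*If $H'$ satisfies (A1), then $g=f$ and $H'=H$.*

Now suppose that many weak exposures are taken at random positions. Write $Y_t(\omega):=|\widehat{m(\cdot-t)f}(\omega)|^2$. Under Poisson counting, the mean number of ordered pairs of distinct photons that one exposure sends to $\omega$ and $\omega'$ is

$$C(\omega,\omega')=\int Y_t(\omega)Y_t(\omega')\,d\sigma(t),$$

where $\sigma$ is the law of the position, weighted by the squared strength.

**Corollary 1.** *Let $m$ be as in Theorem 1. The following holds for almost every $f$. Suppose that $\sigma,\sigma'$ are nonzero finite positive measures with densities, that $m'$ is a trigonometric polynomial, and that $(f,m,\sigma)$ and $(g,m',\sigma')$ have the same $C$. Then $g$ equals $f$ up to a monomial factor, a translation and conjugate reflection.*

We turn to finite, noisy data. For a finite set $Q\subset\{q\ge0\}$, let $\mathcal I_Q$ be the set of instruments supported on $Q\times Q$ with $h_1=1$. Call $H\in\mathcal I_Q$ *regular* if it is admissible, $Q\subseteq N(a_1)$, and the $a_\ell$ have no common zero in $(\mathbb C\setminus\{0\})^n$. Let $\operatorname{dist}$ denote $L^2$ distance modulo symmetries and a global phase.

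**Theorem 3.** *There is an integer $w\ge1$, depending only on $Q$, and for each regular $H\in\mathcal I_Q$ there is a nonzero polynomial $\Pi$, with the following property. Suppose that, for some $c,\alpha>0$,*

$$|\Pi(S_\omega\widehat f)|\ge c(1+|\omega|)^{-\alpha}\quad\text{for all }\omega\in\mathbb Z^n. \tag{5}$$

*Let $M$ bound all $|\widehat f(k)|$, $|H_\ell(q,q')|$ and $1/|h_\ell|$. Let $d\ge w$, and let each measurement with $\omega\in\Omega_d$ have error at most $\epsilon\le1$. Then the output of Algorithm 1, which is given $Q$ and $M$ but not $H$, satisfies*

$$\operatorname{dist}(f,f_e)\le\|f-P_{d-w}f\|_2+C\,d^{\,3\alpha+1+n/2}\,\epsilon^\theta,$$

*where $C,\theta>0$ do not depend on $d$ or $\epsilon$.*

If $f$ has Sobolev smoothness $s>0$, the noiseless error is therefore $O(d^{-s})$. With noise, taking $d$ to be a small power of $1/\epsilon$ gives a Hölder bound. The algorithm solves $O(d^n)$ problems of fixed size. We do not estimate $w$, $C$ or $\theta$, and we do not claim that it is practical.

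**Remark 2.** Gratings satisfy these hypotheses at almost all positions. Let $m$ be monic, with frequency set $Q$ generating $\mathbb Z^n$. In (4), let $\nu_\ell$ be the translate by $t_\ell$ of a fixed measure whose Fourier coefficients do not vanish on $Q$, with $h_1=1$. Then $a_\ell=b_\ell(\cdot-t_\ell)$ for fixed $b_\ell$ with frequency set $Q$. Thus (A2) holds, and (A3) holds for almost all positions. A translate of an irreducible factor of $b_1$ divides $b_2$ only for a null set of translations, so $a_1,a_2$ are almost always coprime. If $n\le2$, they then have finitely many common zeros, which $a_3$ avoids for almost every $t_3$. Hence $H$ is almost always admissible, and almost always regular when $n\le2$.

The last two results show that (5) is typical and that three exposures are needed.

**Proposition 1.** *Let $f_0\in L^2$, let $\zeta\not\equiv0$ be smooth and supported in $(-\pi,\pi)^n$, let $\beta>n/2$, and let the $\xi_k$ be independent standard complex Gaussians. For every nonzero $\Pi$, the function $f=f_0+\zeta\sum_k(1+|k|)^{-\beta}\xi_kz^k$ almost surely satisfies (5) for some $c,\alpha>0$.*

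**Proposition 2.** *In the setting of Theorem 1, keep only $\ell=1,2$ and $\omega\in\Omega_d$. For almost every $f$ and every $d$, all sufficiently small changes of the positions, the strengths and the nonzero coefficients of $m$ are exactly compatible with the same data, for some function $g$.*

### C. Related Work

The guarantees in [1] and in its sequel [2] assume a known mask, known positions, a nonvanishing condition on the mask, and monotone decay of local maxima of $|\widehat f|$. Their decay assumption and our genericity assumption are not comparable. In finite dimensions, three specially designed known masks determine generic signals [10].

The closest uniqueness theorems concern an unknown mask at known positions, in finite dimensions. Fannjiang and Chen [6] use random masks and prior information on the mask phases. Bendory, Edidin and Eldar [7], and Bendory, Cheng and Edidin [8], treat generic signals and generic short windows. The latter use about $4N+2W$ measurements for a signal of length $N$ and a window of length $W$.

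Unknown phase steps are a classical topic in two-beam interferometry [11]. Position refinement is standard numerical practice [3], [4], and Welker et al. [9] study completely unknown positions computationally. We know of no earlier uniqueness theorem for ptychography in which both the mask and the positions are unknown. The use of correlations in Corollary 1 goes back to Kam [12].

Our proof identifies an instrument from the polynomial relations among its outputs. This principle appears in system identification [13] and in unlabeled rigidity theory [14]. Equation (7) below is a weighted Cayley–Menger relation. The end of Lemma 5 uses the cross relation of blind channel identification [15], and Lemma 6 is a dimension count in the style of [16]. The main new step is the elimination procedure of Lemmas 3–5.

## II. Algebraic Relations Among the Measurements

We first treat the Fourier coefficients as indeterminates. Let $K$ be the field of complex rational functions in independent variables $X_k,\overline X_k$, $k\in\mathbb Z^n$. It carries a conjugation and the shifts $S_\omega X_k=X_{k+\omega}$. Let $K_-$ be the subfield generated by the variables with $k<0$. It is algebraically closed in $K$.

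The field $K$ is a plane over its self-conjugate subfield $K_{\mathbb R}$, with bilinear form

$$\langle V,W\rangle:=\tfrac12(V\overline W+\overline VW),\qquad |V|^2:=V\overline V.$$

A pair $V,W$ is a basis exactly when $V\overline W\ne\overline VW$, and its Gram matrix is then invertible. For a trigonometric polynomial $a$, put

$$[a]:=\sum_q\widehat a(q)X_{-q},\qquad\text{so that}\quad [z^ka]=S_{-k}[a].$$

The quotient $[a]/[b]$ involves no conjugate variables, so it is self-conjugate only if it is a real constant. Hence $[a],[b]$ is a basis exactly when $a,b$ are linearly independent over $\mathbb R$. This includes any two distinct monic polynomials.

A *form* with strength $h$ and mask $a$ is a polynomial

$$y=h\left(|[a]|^2+R\right),\qquad h\in\mathbb R\setminus\{0\},\quad a\text{ monic},\quad R\in K_-\cap K_{\mathbb R}. \tag{6}$$

Completing the square in $X_0$ shows that $y_\ell:=Y^H_{0,\ell}(X)$ is a form with strength $h_\ell$ and mask $a_\ell$. The other measurements are its shifts $S_\omega y_\ell$.

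**Lemma 1.** *Two forms $y_1,y_2$ with distinct masks are algebraically independent over $K_-$. The family of all their shifts is algebraically independent over $\mathbb C$.*

*Proof.* Their Jacobian with respect to $(X_0,\overline X_0)$ is $h_1h_2(\overline{[a_1]}[a_2]-[a_1]\overline{[a_2]})\neq0$. This proves the first claim. All shifts by $\omega<0$ lie in $K_-$, so the second follows by listing any finite set of shifts in increasing order. ∎

**Lemma 2.** *Any $y_1,y_2,y_3\in K$ are algebraically dependent over their past $P:=\mathbb C(S_\omega y_\ell:\omega<0,\ \ell=1,2,3)$.*

*Proof.* Otherwise, listing shifts in increasing order would show that the $3|\Omega_d|$ elements $S_\omega y_\ell$, $\omega\in\Omega_d$, are algebraically independent. They involve at most $2|\Omega_{d+r}|$ variables for a fixed $r$, so this fails for large $d$. ∎

In the next two lemmas, $E\supseteq\mathbb C$ is a shift-invariant subfield of $K$, and $\phi:E\to K$ is a field homomorphism that fixes $\mathbb C$ and commutes with shifts. The first lemma extracts interference terms that were never measured.

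**Lemma 3.** *Suppose that $y_\ell\in E$ and $y'_\ell=\phi(y_\ell)$ are forms for $\ell=1,2,3$, and that $a_1,a_2,a_3$ are affinely independent over $\mathbb R$. Then so are $a'_1,a'_2,a'_3$, and $s:=h'_\ell/h_\ell$ does not depend on $\ell$. Moreover, with $U_\ell=[a_\ell]$ and $U'_\ell=[a'_\ell]$,*

$$\langle U_i,U_j\rangle\in E\quad\text{and}\quad\phi\langle U_i,U_j\rangle=s\langle U'_i,U'_j\rangle\qquad\text{for all }i,j.$$

*Proof.* Dividing $y_\ell$ and $y'_\ell$ by $h_\ell$, we may assume that $h_\ell=1$. For $i=1,2$ let $v_i:=U_i-U_3\in K_-$. These form a basis, with Gram matrix $\mathbf G$, say. Put

$$\eta_i:=y_i-y_3=2\langle U_3,v_i\rangle+\kappa_i,\qquad\kappa_i:=|v_i|^2+R_i-R_3\in K_-.$$

The vector $\eta$ is an invertible affine function of $(X_0,\overline X_0)$ over $K_-$, so its entries are algebraically independent over $K_-$. Expanding $U_3$ in the basis $v_1,v_2$ gives

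$$y_3=p(\eta),\qquad p(D):=R_3+\tfrac14(D-\kappa)^T\mathbf G^{-1}(D-\kappa)\in K_-[D_1,D_2]. \tag{7}$$

We claim that the coefficients of $p$ lie in $E$. The past $P$ is contained in $E\cap K_-$. Lemma 2 gives a nonzero $\Phi\in P[D_1,D_2,T]$ with $\Phi(\eta,y_3)=0$. By the independence of $\eta$, the polynomial $T-p(D)$ divides $\Phi$. The irreducible factors of $\Phi$ over the algebraic closure $P^{\rm alg}$ stay irreducible over every larger field. Thus $T-p(D)$ is a scalar multiple of one of them, and $p\in P^{\rm alg}[D]$.

Let $p^*$ be any Galois conjugate of $p$ over $E$. It also lies in $P^{\rm alg}[D]$, and $p^*(\eta)=y_3=p(\eta)$ because $\eta_i,y_3\in E$. Since $\eta$ is independent over $P^{\rm alg}$, we get $p^*=p$. This proves the claim. Completing the square recovers $\mathbf G$, $\kappa$ and $R_3$ from $p$, so their entries lie in $E$.

Now apply $\phi$. The coefficients of $\phi(p)$ are algebraic over $\phi(P)\subseteq K_-$, and hence lie in $K_-$. So

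$$y'_3=\phi(p)(\eta'),\qquad\eta'_i:=y'_i-y'_3, \tag{8}$$

is a polynomial identity in $X_0,\overline X_0$ over $K_-$. Let $\delta_i:=h'_i-h'_3$. The coefficient of $X_0^2\overline X_0^2$ gives $\delta^T\phi(\mathbf G)^{-1}\delta=0$. As $\phi$ is injective,

$$0=\delta^T\mathbf G^{-1}\delta=|\delta_2v_1-\delta_1v_2|^2/\det\mathbf G.$$

Thus $\delta=0$, and all $h'_\ell$ equal some $s$.

It follows that $\eta'$ is affine in $(X_0,\overline X_0)$. Its linear part is invertible, because the quadratic part $sX_0\overline X_0$ of (8) has rank two. So the $a'_\ell$ are affinely independent, and $\phi(p)$ is the only polynomial over $K_-$ that expresses $y_3'$ in terms of $\eta'$. Comparing with the primed version of (7) gives

$$\phi(\mathbf G)=s\mathbf G',\qquad\phi(\kappa)=s\kappa',\qquad\phi(R_3)=sR'_3.$$

Every $\langle U_i,U_j\rangle$ is a linear combination of the entries of $\mathbf G$, of $\langle U_3,v_i\rangle=(\eta_i-\kappa_i)/2$, and of $|U_3|^2=y_3-R_3$. The lemma follows. ∎

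**Lemma 4.** *Let $a_1\neq a_2$ and $a'_1\ne a'_2$ be monic, and let $b,b'\ne0$. Suppose that $|[a_1]|^2$, $|[a_2]|^2$ and $|[b]|^2$ lie in $E$ and that $\phi$ maps each to its primed version. Then $b$ and $b'$ have the same order.*

*Proof.* Suppose not. After a shift, and after replacing $\phi$ by its inverse if necessary, $b$ has order $0$ and $b'$ has order $-k<0$. Call the three given elements $y_1,y_2,y_3$. Their past $P$ lies in $K_-$, so $y_1,y_2$ are independent over $P$ by Lemma 1. The element $\phi(y_3)$ involves $X_k$, while $\phi(P(y_1,y_2))$ involves only variables with index less than $k$. Hence $y_3$ is transcendental over $P(y_1,y_2)$, which contradicts Lemma 2. ∎

## III. Self-Calibration

Let $\mathcal J(H)$ be the ideal of polynomial relations among the $S_\omega y_\ell$. Symmetries do not change it. From now on, $E:=\mathbb C(S_\omega y_\ell:\omega\in\mathbb Z^n,\ \ell=1,2,3)$.

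If $\mathcal J(H')=\mathcal J(H)$, then $S_\omega y_\ell\mapsto S_\omega y'_\ell$ defines a homomorphism $\phi:E\to K$. It commutes with shifts and with conjugation.

**Lemma 5.** *Let $H$ be admissible, and let $H'$ be an instrument with $h'_1=1$ and $\mathcal J(H')=\mathcal J(H)$. After a symmetry of $H'$, we have $h'_\ell=h_\ell$ and $a'_\ell=ua_\ell$ for a monic $u$, and*

$$(S_kU_\ell)\overline{U_1}\in E,\qquad\phi\big((S_kU_\ell)\overline{U_1}\big)=(S_kU'_\ell)\overline{U'_1}\qquad\text{for all }k,\ell. \tag{9}$$

*Proof.* By (A3) the $a_\ell$ are affinely independent, so Lemma 3 applies with $s=1$. In particular $h'_\ell=h_\ell$. Let $E_{\mathbb R}:=E\cap K_{\mathbb R}$ and define

$$\mathcal L:=E_{\mathbb R}U_1+E_{\mathbb R}U_2,\qquad\psi(\lambda U_1+\mu U_2):=\phi(\lambda)U'_1+\phi(\mu)U'_2.$$

For $V,W\in\mathcal L$ we have $\langle V,W\rangle\in E$ and $\phi\langle V,W\rangle=\langle\psi V,\psi W\rangle$.

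We will use the following test. Suppose that, for two values of $\ell$, the product $\langle V,U_\ell\rangle$ lies in $E$ and has image $\langle V',U'_\ell\rangle$. Then $V\in\mathcal L$ and $\psi V=V'$. For $\ell=1,2$, this follows by inverting the Gram matrix. In particular $U_3\in\mathcal L$ and $\psi U_3=U'_3$, and the same argument then applies to the other pairs.

Say that trigonometric polynomials $b,b'$ are *matched* if $[b]\in\mathcal L$ and $\psi[b]=[b']$. Thus $a_\ell,a'_\ell$ are matched.

*Step 1: Matched pairs can be made monic.* Let $b=\beta z^q\tilde b$ be matched with $b'$, where $\beta\ne0$ and $\tilde b$ is monic. Then $\phi(|[b]|^2)=|[b']|^2$, so $b'\ne0$. Lemma 4 gives $b'=\beta'z^q\tilde b'$ with $\tilde b'$ monic. Shifting,

$$\phi\big(|[\tilde b]|^2\big)=|\beta'/\beta|^2\,|[\tilde b']|^2.$$

The three real lines through pairs of the $a_\ell$ have no common point. So $a_i,a_j,\tilde b$ are affinely independent for some $i\neq j$. Apply Lemma 3 to $|U_i|^2,|U_j|^2,|[\tilde b]|^2$, where again $s=1$. The test shows that $\tilde b,\tilde b'$ are matched.

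*Step 2: $\mathcal L$ is a complex line.* Let $b_i:=a_i-a_3$ have leading coefficient $\beta_i$, for $i=1,2$. By (A3), the monic version of $b_1+b_2$ is

$$\tilde b_1+\gamma(\tilde b_2-\tilde b_1),\qquad\gamma:=\beta_2/(\beta_1+\beta_2)\notin\mathbb R.$$

If $\tilde b_1\neq\tilde b_2$, Step 1 shows that $V:=[\tilde b_2-\tilde b_1]$ and $\gamma V$ both lie in $\mathcal L$. Otherwise $V:=[b_1]$ and $(\beta_2/\beta_1)V=[b_2]$ both do. In either case $V\ne0$ and $V,iV\in\mathcal L$. Since $\mathcal L$ has dimension two over $E_{\mathbb R}$, we get $\mathcal L=EV=EU_1$.

The element $\psi(iU_1)$ is orthogonal to $U'_1$ and has the same squared length, so it equals $\pm iU'_1$. Conjugating $H'$ composes $\psi$ with conjugation of the complex coefficients, which reverses this sign. We may therefore assume that

$$\psi(\lambda U_1)=\phi(\lambda)U'_1\qquad\text{for all }\lambda\in E.$$

In particular, $U_\ell/U_1\in E$ has image $U'_\ell/U'_1$.

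*Step 3: Different frequencies can be compared.* Put $r_k:=S_{-k}U_1/U_1$, define $r'_k$ likewise, and let

$$\Gamma:=\{k:\ r_k\in E\text{ and }\phi(r_k)=\chi(k)r'_k\text{ for some constant }\chi(k)\}.$$

The identity $r_{k+l}=(S_{-k}r_l)r_k$ shows that $\Gamma$ is a subgroup and that $\chi$ is a character of it. This character is unitary, because $\phi(|r_k|^2)=|r'_k|^2$.

For $k\in\Gamma$ we have $[z^ka_\ell]=S_{-k}(U_\ell/U_1)\,r_kU_1$, so $z^ka_\ell$ is matched with $\chi(k)z^ka'_\ell$. By linearity, every

$$b=c_1a_1+c_2a_2+c_3a_3, \tag{10}$$

where the trigonometric polynomials $c_\ell$ have frequencies in $\Gamma$, is matched with some $b'$.

If such a $b$ is nonzero, its order $q$ lies in $\Gamma$. To see this, use Step 1 to write $[b]=\lambda U_1$ and $[\tilde b]=\mu U_1$ with $\lambda,\mu\in E$. The identity $[b]=\beta S_{-q}[\tilde b]$ and its primed version give

$$r_q=\frac{\lambda}{\beta\,S_{-q}\mu},\qquad r'_q=\frac{\phi(\lambda)}{\beta'\,S_{-q}\phi(\mu)},$$

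so $q\in\Gamma$.

Let $a^0_\ell\neq0$ be the part of $a_\ell$ with frequencies in $\Gamma$. The polynomial $a^0_ja_i-a^0_ia_j$ has the form (10) and has no frequency in $\Gamma$, so it vanishes. Hence the rational function $a^0_\ell/a_\ell$ does not depend on $\ell$. Its reduced denominator divides every $a_\ell$, so by (A1) it is a Laurent polynomial. By (2) it is constant. All frequencies of the $a_\ell$ therefore lie in $\Gamma$, and (A2) gives $\Gamma=\mathbb Z^n$.

*Step 4: Conclusion.* Replace $H'_\ell(q,q')$ by $\overline{\chi(q-q')}H'_\ell(q,q')$. This composes $\phi$ and $\psi$ with the substitution $X_k\mapsto\chi(k)X_k$, $\overline X_k\mapsto\overline{\chi(k)}\,\overline X_k$, and makes $\chi$ trivial. Then (9) follows from

$$(S_kU_\ell)\overline{U_1}=S_k(U_\ell/U_1)\,r_{-k}\,|U_1|^2.$$

Now $\sum c_\ell a_\ell$ is matched with $\sum c_\ell a'_\ell$ for all trigonometric polynomials $c_\ell$. Applying this to $a_ja_i-a_ia_j=0$ gives $a_ja'_i=a_ia'_j$. So $u:=a'_\ell/a_\ell$ does not depend on $\ell$. By (A1) it is a Laurent polynomial, and it is monic. ∎

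## IV. Uniqueness

We now pass from indeterminates to actual measurements. We use the following facts about semialgebraic sets [17]. Their dimension equals that of their Zariski closure and does not increase under polynomial maps. If all fibers of such a set over $\mathbb R^N$ have dimension at most $j$, then the set has dimension at most $N+j$.

**Lemma 6.** *Let $\Theta,\Lambda_1,\Lambda_2$ be real-valued polynomials in a parameter $\rho\in\mathbb R^N$ and in $F|_{\Omega_r}$. There are a cube $W$, depending only on $n,N,r$, and a nonzero polynomial $\Psi$ on $\mathbb R^{2|W|}$ with the following property. If $\Theta(\rho,\cdot)\not\equiv0$ and $\Theta(\rho,S_\omega F)=0$ for all $\omega\in W$, then*

$$\Psi\big((\Lambda_\ell(\rho,S_\omega F))_{\omega\in W,\ \ell=1,2}\big)=0.$$

*Proof.* Take $W=\Omega_j$. At least $|W|/(2r+1)^n$ of the equations involve disjoint sets of variables. The pairs $(\rho,F|_{\Omega_{j+r}})$ that satisfy the hypothesis therefore form a semialgebraic set of dimension at most

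$$N+2|\Omega_{j+r}|-|W|/(2r+1)^n.$$

For large $j$ this is less than $2|W|$. The image of the set in $\mathbb R^{2|W|}$ then lies in an algebraic hypersurface. ∎

Call a sequence $F$ *free* if no nonzero polynomial vanishes on all of its shifts. Almost every $\widehat f$ is free. Indeed, let $p_1,\dots,p_J$ be the monomials of degree at most $D$ in $F|_{\Omega_D}$ and its conjugates. Choose $\omega_1,\dots,\omega_J$ so that the sets $\omega_j+\Omega_D$ are disjoint. The $p_i$ are linearly independent functions, so

$$\Delta_D(F):=\det\big(p_i(S_{\omega_j}F)\big)_{i,j} \tag{11}$$

is a nonzero polynomial. If $\Delta_D(F)\ne0$ for all $D$, then $F$ is free.

*Proof of Theorem 2.* Let $F=\widehat f$ and $F'=\widehat g$. By Lemma 5 with $H'=H$, we can write

$$(S_kU_1)\overline{U_1}=A_k(y)/B_k(y), \tag{12}$$

where $A_k,B_k$ are polynomials in the measurements that depend only on $H$. For almost every $f$, the sequence $F$ is free, and $U_1$ and all the $B_k(y)$ are nonzero at $F$. Fix such an $f$.

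First, $F'$ is free. If a nonzero $\Theta$ vanished on all of its shifts, we could apply Lemma 6 to $|\Theta|^2,y'_1,y'_2$. The resulting $\Psi$ would vanish on every shift of the first two measured patterns. By Lemma 1, $\Psi((S_\omega y_\ell)_{\omega\in W,\ \ell=1,2})$ would be a nonzero polynomial vanishing on all shifts of $F$, which is impossible.

Since both sequences are free, $\mathcal J(H)$ and $\mathcal J(H')$ each consist of exactly the polynomials that vanish on every shift of the common data. They are therefore equal, and $\phi$ is defined.

Rescale so that $h'_1=\pm1$. Lemma 3 gives $\phi(|U_1|^2)=h'_1|U'_1|^2$. Evaluating (12) and its image under $\phi$ for $k=0$ gives

$$0<|U_1(F)|^2=h'_1|U'_1(F')|^2,$$

so $h'_1=1$. Apply the symmetry from Lemma 5 to $(H',F')$. By (9) and (12),

$$\widehat{a'_1g}(k)\,\overline{\widehat{a'_1g}(0)}=\widehat{a_1f}(k)\,\overline{\widehat{a_1f}(0)}\qquad\text{for all }k.$$

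After multiplying $g$ by a unimodular constant, we get $a'_1g=a_1f$. Since $a'_1=ua_1$ and $a_1\neq0$ almost everywhere, $f=ug$.

If $H'$ satisfies (A1), then $u=1$ and $g=f$. In that case $y'_\ell-y_\ell$ vanishes on all shifts of the free sequence $F$, so $H'=H$. ∎

*Proof of Theorem 1.* Using trivial ambiguities, assume that $m,m'$ are monic and $h_1=h'_1=1$. Any finite set of lexicographically positive vectors lies in an open half-space. Monic polynomials therefore have formal logarithms, which turn products into sums. Write

$$\log m=\sum_{q>0}\lambda_qz^q,\qquad\log m'=\sum_{q>0}\lambda'_qz^q.$$

Since $m=\exp\log m$, the set $\{q:\lambda_q\ne0\}$ generates $\mathbb Z^n$.

Let $v$ be the monic greatest common divisor of the $m(\cdot-t_\ell)$, and put $a_\ell:=m(\cdot-t_\ell)/v$. The data (1) are those of $vf$ under the instrument with forms $h_\ell|[a_\ell]|^2$. This instrument is admissible:

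- (A1) holds by construction.
- (A2) holds because $\log a_1-\log a_2=\sum\lambda_q(e^{-iq\cdot t_1}-e^{-iq\cdot t_2})z^q$, and the support of this series generates $\mathbb Z^n$.
- For (A3), let $q$ be the least nonzero frequency of $m$. For $j=1,2$, the difference $a_j-a_3$ has order $q$ and leading coefficient $\widehat m(q)(e^{-iq\cdot t_j}-e^{-iq\cdot t_3})$. Three distinct points of a circle are not collinear, so the ratio is not real.

As $v$ is monic, any finitely many coefficients of $vf$ can be prescribed by solving a triangular system. Theorem 2 thus applies to $vf$ for almost every $f$. Up to trivial ambiguities, it gives

$$ug=vf,\qquad m'(\cdot-t'_\ell)=\frac uv\,m(\cdot-t_\ell),\qquad h'_\ell=h_\ell.$$

Writing $\log u-\log v=\sum\mu_qz^q$, we obtain

$$\lambda'_qe^{-iq\cdot t'_\ell}=\mu_q+\lambda_qe^{-iq\cdot t_\ell},\qquad\ell=1,2,3. \tag{13}$$

Suppose that $\lambda_q\ne0$. The right sides are three distinct points on a circle with center $\mu_q$, and the left sides lie on a circle with center $0$. So $\mu_q=0$, and $e^{-iq\cdot(t'_\ell-t_\ell)}$ does not depend on $\ell$. These $q$ generate $\mathbb Z^n$, so $t'_\ell-t_\ell$ does not depend on $\ell$. After translating $m'$, we may assume that $t'_\ell=t_\ell$.

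If $\lambda_q=0$, then (13) and nonresonance give $\lambda'_q=\mu_q=0$. Hence $u=v$, $m'=m$ and $g=f$. ∎

*Proof of Corollary 1.* Assume that $m,m'$ are monic. Let $\mathcal V$ be the finite-dimensional real span of the sequences $Y_t$. Every linear functional $\Lambda$ on $\mathcal V$ is a finite combination of point evaluations. If $\Lambda$ annihilates the columns of $C$, then $\int\Lambda(Y_t)^2d\sigma=0$, so the trigonometric polynomial $t\mapsto\Lambda(Y_t)$ vanishes. The columns of $C$ therefore span $\mathcal V$, and $(g,m')$ gives the same space.

By Remark 2, we can fix a countable dense set of position triples at which $m$ gives admissible instruments. Assume that $f$ satisfies the conditions in the proof of Theorem 2 for all of them.

Let $\mathcal H'$ be the real span of the forms $|[m'(\cdot-t)]|^2$. Evaluation on the shifts of $\widehat g$ maps $\mathcal H'$ onto $\mathcal V$. The proof that $\widehat g$ is free did not use $h'_\ell\neq0$, so it applies here and shows that this map is bijective.

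Let $y'_t$ be the preimage of $Y_t$, and let $h'(t)$ be its coefficient of $|X_0|^2$. This is a trigonometric polynomial in $t$. It is nonzero because the $y'_t$ span $\mathcal H'$, which contains $|[m']|^2$. One of our triples thus has all $h'(t_\ell)\ne0$. Theorem 2 then gives $f=ug$ with $u$ monic, after a rescaling and a symmetry.

Each pattern of $(g,m')$ lies in $\mathcal V$. By freeness, each $|[m'(\cdot-t)]|^2$ is therefore a linear combination of forms $|[u\,m(\cdot-\tau)]|^2$. Comparing coefficients of $\overline X_0$ shows that $u$ divides every translate of $m'$. The constant $1$ is a linear combination of these translates, so $u=1$. ∎

*Proof of Proposition 2.* Take $m$ monic. The measurements at $\omega$ involve only those $F_k$ with $k\le\omega$. The derivative of the two patterns on $\Omega_d$ with respect to $F|_{\Omega_d}$ is thus block triangular. Its $2\times2$ diagonal blocks are shifts of the Jacobian in Lemma 1, and they are invertible for almost every $f$. By the implicit function theorem, every small change of the parameters can be compensated exactly by changing $F|_{\Omega_d}$. ∎

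## V. Recovery from Finitely Many Noisy Measurements

Call a subset of $\mathbb R^N$ *constructible* if it is a finite Boolean combination of real algebraic sets.

**Lemma 7.** *Let $\Sigma$ be semialgebraic and let $Z_1\supseteq Z_2\supseteq\cdots$ be constructible. If $\Sigma$ meets every $Z_D$, then it meets their intersection.*

*Proof.* The Zariski closures of the sets $\Sigma\cap Z_D$ stabilize. Let $V$ be an irreducible component of the limit. Each $\Sigma\cap Z_D\cap V$ is Zariski dense in $V$. Thus $\dim(\Sigma\cap V)=\dim V$, and constructibility gives $\dim(V\setminus Z_D)<\dim V$. By Baire's theorem, countably many semialgebraic sets of lower dimension cannot cover $\Sigma\cap V$. ∎

**Lemma 8.** *There is an integer $w\geq1$, depending only on $Q$, such that for every regular $H\in\mathcal I_Q$:*

*(a) There are polynomials $A_j,B$ in the measurements on $\Omega_w$ with $B(y)\ne0$ and $B(y)X_j\overline X_0=A_j(y)$ for all $j\in\Omega_1$.*

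*(b) There is a nonzero polynomial $\Pi_0$ with the following property. If $\Pi_0(F)\neq0$, $H'\in\mathcal I_Q$, and $Y^{H'}(F')=Y^H(F)$ on $\Omega_w$, then $H'$ is the image of $H$ under a symmetry.*

*Proof.* Suppose first that $H'\in\mathcal I_Q$ and $\mathcal J(H')=\mathcal J(H)$. In Lemma 5 we have $N(ua_1)\subseteq N(a_1)$, so $u=1$ by (2). By the Nullstellensatz, $1=\sum c_\ell a_\ell$ for some Laurent polynomials $c_\ell$. Each $X_j$ is therefore a linear combination of the $S_kU_\ell$. By (9), every

$$X_j\overline X_k=(X_j\overline{U_1})\,\overline{(X_k\overline{U_1})}\big/|U_1|^2$$

lies in $E$ and is fixed by $\phi$. Thus $H'=H$ after the symmetry.

Say that a polynomial has *complexity* $D$ if it has degree at most $D$ and involves only measurements on $\Omega_D$. The real relations of complexity $D$ form a space $\mathcal J_D(H)$. This is the kernel of a matrix whose entries are polynomials in $H$. The condition $\mathcal J_D(H)=\mathcal J_D(H')$ is therefore a condition on ranks, and is constructible.

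Apply Lemma 7 to the semialgebraic set of pairs in $\mathcal I_Q$ for which $H$ is regular and $H'$ is not in its orbit. We obtain $D=D(Q)$ such that

$$\mathcal J_D(H')=\mathcal J_D(H)\quad\Longrightarrow\quad H'\text{ is in the orbit of }H. \tag{14}$$

Similarly, the failure of (a) at a given complexity says that every solution $(A_j,B)$ of a linear system satisfies $B(y)=0$. This is again a condition on ranks. By the first paragraph, no regular $H$ fails at every complexity. Lemma 7 now proves (a) with a bound depending only on $Q$.

For (b), let $\Phi$ be the sum of the squares of a basis of $\mathcal J_D(H)$. Apply Lemma 6 with parameter $H'$, with $\Theta(H',F')=\Phi(Y^{H'}(F'))$, and with $\Lambda_\ell=y'_\ell$. Set

$$\Pi_0:=\Psi\big((S_\omega y_\ell)_{\omega\in W,\ \ell=1,2}\big)\cdot\Delta_{D'}.$$

Here $D'=D'(Q)$ is so large that the monomials in (11) span all polynomials of complexity $D$ composed with $Y^H$. By Lemma 1, $\Pi_0\ne0$. Choose $w$ so that $\Omega_w$ contains $W+\Omega_D$ and all the sets $\omega_j+\Omega_D$, where the $\omega_j$ are the shifts in $\Delta_{D'}$.

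Under the hypotheses of (b), $\Theta(H',S_\omega F')=0$ for all $\omega\in W$, while $\Psi$ does not vanish on the data. Hence $\Theta(H',\cdot)\equiv0$, which means that $\mathcal J_D(H)\subseteq\mathcal J_D(H')$. Conversely, an element of $\mathcal J_D(H')$ composed with $Y^H$ vanishes at every $S_{\omega_j}F$. Since $\Delta_{D'}(F)\neq0$, it vanishes identically. Now (14) applies. ∎

For $k\neq0$, let $k^-$ be obtained by moving the last nonzero coordinate of $k$ one step toward zero.

---

**Algorithm 1** Self-Calibration and Phase Propagation

**Inputs**

1) Noisy measurements $\widetilde Y_{\omega,\ell}$ for $\omega\in\Omega_d$ and $\ell=1,2,3$.
2) The set $Q$, the integer $w$ of Lemma 8, and the bound $M$.

**Steps**

1) Define $\mathcal E_k(H',Z):=\max_{\omega\in k+\Omega_w,\ \ell}|Y^{H'}_{\omega,\ell}(Z)-\widetilde Y_{\omega,\ell}|$. Only finitely many entries of $Z$ occur. Restrict them to modulus at most $M$.
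2) Minimize $\mathcal E_0(H',Z)$ over $Z$ and over all $H'\in\mathcal I_Q$ with $|H'_\ell(q,q')|\le M$ and $|h'_\ell|\ge1/M$. Call the resulting instrument $\widetilde H$.
3) For each $k\in\Omega_{d-w}$, let $Z^{(k)}$ minimize $\mathcal E_k(\widetilde H,\cdot)$.
4) Set $\vartheta_0:=0$ and $\vartheta_k:=\vartheta_{k^-}+\arg\big(Z^{(k)}_k\overline{Z^{(k)}_{k^-}}\big)$.

**Output**

$$f_e:=\sum_{k\in\Omega_{d-w}}|Z^{(k)}_k|\,e^{i\vartheta_k}z^k.$$

---

*Proof of Theorem 3.* Let $\Pi:=\Pi_0\,B(y)\,|X_0|^2$ and $F=\widehat f$. Each factor of $\Pi$ is bounded on the shifts of $F$. Each therefore satisfies (5), with a different constant.

We use the Łojasiewicz inequality [17, Corollary 2.6.7]. If $\varphi_1,\varphi_2\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $\varphi_2\le C\varphi_1^\theta$ for some $\theta\in(0,1]$.

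On the feasible set of Step 2, let $\varphi_1$ be the misfit to the exact data on $\Omega_w$. Let $\varphi_2$ be the distance from $H'$ to the orbit of $H$. Lemma 8(b) verifies the hypothesis. The minimizer has $\varphi_1\le2\epsilon$, so after a symmetry

$$\|\widetilde H-H\|\le C\epsilon^\theta.$$

Applying the same symmetry to the $Z^{(k)}$ and to $f_e$ does not affect the claimed estimate.

It follows that $\mathcal E_k(\widetilde H,F)\le C\epsilon^\theta$, uniformly in $k$. By minimality, $Y^H(Z^{(k)})$ and $Y^H(F)$ differ by at most $C\epsilon^\theta$ on $k+\Omega_w$. The polynomials in Lemma 8(a) are Lipschitz on bounded sets. Subtracting their identities at $S_kZ^{(k)}$ and $S_kF$, and dividing by $B(y)$ evaluated at $S_kF$, gives

$$\left|Z^{(k)}_{k+j}\overline{Z^{(k)}_k}-F_{k+j}\overline{F_k}\right|\le Cd^\alpha\epsilon^\theta,\qquad j\in\Omega_1.$$

We also have $|F_k|\ge cd^{-\alpha}$ on $\Omega_d$. Each modulus thus has error at most $Cd^{2\alpha}\epsilon^\theta$. By the inequality $|e^{i\arg a}-e^{i\arg b}|\le2|a-b|/|b|$, each phase factor added in Step 4 has error at most $Cd^{3\alpha}\epsilon^\theta$. Every $k$ is reached in at most $nd$ steps, so

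$$\left||Z^{(k)}_k|e^{i\vartheta_k}-e^{-i\arg F_0}F_k\right|\le Cd^{3\alpha+1}\epsilon^\theta.$$

Summing the squares over $\Omega_{d-w}$ and adding the truncation error proves the theorem. ∎

*Proof of Proposition 1.* Let $W$ be the finite set of indices that occur in $\Pi$. For $v\in\mathbb C^W$, the variance of $\sum_{j\in W}v_j\widehat f(\omega+j)$ is at least

$$(1+|\omega|)^{-2\beta}\sum_l(1+|l|)^{-2\beta}\Big|\sum_{j\in W}v_j\widehat\zeta(j-l)\Big|^2.$$

The sum over $l$ is positive definite in $v$, because the product of $\zeta$ with a nonzero trigonometric polynomial is nonzero. The complex Gaussian vector $(S_\omega\widehat f)|_W$ therefore has density at most $C(1+|\omega|)^{2\beta|W|}$.

Within any fixed ball, the set $\{|\Pi|\le\delta\}$ has volume at most $C\delta^\gamma$, where $\gamma>0$ depends only on the degree of $\Pi$ [18]. So the probability that the vector lies in this ball and that $|\Pi(S_\omega\widehat f)|\le(1+|\omega|)^{-\alpha}$ is summable in $\omega$ once $\alpha\gamma>2\beta|W|+n$.

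Apply the Borel–Cantelli lemma for each integer radius. Almost surely, $\widehat f$ is bounded and no $\Pi(S_\omega\widehat f)$ vanishes. This gives (5). ∎

## VI. Future Work

The main open problem is quantitative. Lemma 8 shows that a bounded number of measurements calibrates a regular instrument, but it gives no useful value for that number. It would be valuable to obtain a bound, and a calibration algorithm, that are polynomial in $|Q|$. It is also natural to ask whether $\theta=1$ is possible in Theorem 3, and for a finite-sample version of Corollary 1.

Proposition 2 leaves open what two exposures determine when all integer frequencies are available. Finally, our elimination starts from an extreme frequency of the mask, so masks with infinitely many frequencies will require another argument.
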